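# Faster Clebsch-Gordan Tensor Products with Signals on a Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clebsch-Gordan tensor product (CGTP) couples features of different types in $E(3)$-equivariant neural networks, and its cost grows quickly with the maximum degree $L$. Xie et al. (2026) used vector spherical harmonics to compute the full CGTP in $O(L^4\log^2L)$ operations, against an output size of $\Theta(L^4)$. We improve this in two ways. First, we replace signals on the sphere by signals on a torus, so that all couplings of two irreps are coefficients of one polynomial product. The full CGTP then costs $O(L^4\log L)$ with the ordinary FFT, and $o(L^4\log L)$ with recent convolution algorithms. Second, we show that a CGTP layer is not subject to the $L^4$ bound. With an arbitrary weight on each of its $\Theta(L^3)$ paths, the layer and its gradients can be computed exactly in $O(L^{3.9})$ operations. The same bound holds for the full spherical bispectrum.

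## 1. Introduction

The laws governing a molecule or a fluid do not depend on its position or orientation. $E(3)$-equivariant neural networks build in this fact by organizing their features into irreducible representations (irreps) of the rotation group (Thomas et al., 2018). Linear layers cannot mix irreps of different degrees. That task falls to the Clebsch-Gordan tensor product (CGTP), which multiplies two features and splits the result into irreps again.

For inputs with one irrep of each degree up to $L$, direct evaluation takes $O(L^6)$ operations, or $O(L^5)$ if zero coefficients are skipped. When one input consists of the spherical harmonics of a direction, a change of frame reduces the cost (Passaro & Zitnick, 2023). Here both inputs are arbitrary.

Most algorithmic work starts from the Gaunt tensor product (GTP), which multiplies signals on the sphere (Luo et al., 2024). Xie et al. (2025) showed that much of its speed is paid for in expressivity. GTP also misses the antisymmetric paths. Xie et al. (2026) restored these with the vector signal tensor product (VSTP). Combined with the spherical transform of Healy et al. (2003), VSTP computes the full CGTP in $O(L^4\log^2L)$ operations. Spherical transforms with one logarithm fewer exist, but they are approximate (Rokhlin & Tygert, 2006).

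Later work simplified VSTP (Heyraud et al., 2026) and developed a spin-weighted alternative (Liang et al., 2026). Layers whose path weights have tensor rank $\rho$ can be evaluated in $O(\rho L^3)$ operations (Heyraud et al., 2026; Bochkarev et al., 2026; Li et al., 2026), but generic weights have rank $\Theta(L^2)$. To our knowledge, $O(L^4\log^2L)$ has remained the best stated exact bound, both for the full CGTP and for a layer with arbitrary weights.

Our contributions are:

- All couplings of two irreps, including half-integer ones, from one polynomial product.
- The full CGTP in $O(L^4\log L)$ operations by FFT, and in $O(L^4\log^{0.997}L)$ by faster convolution.
- The arbitrarily weighted CGTP, its gradients, and the full bispectrum in $O(L^{3.9})$ operations.

We build on three existing ideas. Our product formula is a finite-dimensional form of the Cohen–Kuznetsov generating series for Rankin–Cohen brackets (Zagier, 1994), whose link to the transvectants of invariant theory is classical (Olver & Sanders, 2000). We claim only its use for fast CGTP. Splitting a four-linear form into pieces with different contraction orders comes from recent hyperclique algorithms (Fischer, 2026; Alman et al., 2026; see also Chan et al., 2026). Our splitting adapts the partial transposes of Alman et al. to a form with five indices. Finally, we interpolate parity on its typical range, as Alman & Williams (2017) did for matrix rigidity.

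Section 2 defines the problems. Section 3 introduces torus signals, and Section 4 applies them to the full CGTP. Section 5 treats weighted products, and Section 6 compares runtimes. Longer proofs are in Appendix C.

## 2. Analyzing Clebsch-Gordan products

We write $a,b,c$ for irrep degrees. A **path** is a triple with $|a-b|\le c\le a+b$ and $a+b-c\in\mathbb Z$. With Condon–Shortley coefficients, its coupling is

$$(\mathbf x^{(a)}\otimes\mathbf y^{(b)})^{(c)}_m=\sum_{m_1,m_2}C^{c,m}_{a,m_1,b,m_2}\,\mathbf x^{(a)}_{m_1}\mathbf y^{(b)}_{m_2}.$$

Let $\mathbf x$ and $\mathbf y$ have type $0\oplus1\oplus\dots\oplus L$.

**Definition 2.1 (Full CGTP).** The full CGTP is the list of couplings over all paths with $a,b\le L$.

This list has $(L+1)^4$ entries, which gives the $\Omega(L^4)$ lower bound. A network usually passes it straight to a linear layer.

**Definition 2.2 (Weighted CGTP).** Given $\mathbf x$, $\mathbf y$ and a weight $w_{abc}$ for every path, the weighted CGTP is

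$$\bigoplus_{c=0}^{2L}\ \sum_{a,b}w_{abc}\,(\mathbf x^{(a)}\otimes\mathbf y^{(b)})^{(c)}.$$

By Schur's lemma, every equivariant bilinear map from these inputs to $0\oplus\dots\oplus2L$ has this form. Its expressivity, meaning the dimension of this family of maps (Xie et al., 2025), is therefore the largest possible, $\Theta(L^3)$.

We count exact additions, subtractions and multiplications over $\mathbb C$. The circuit and its constants depend only on $L$ and are precomputed. The weights are inputs, so they are not preprocessed. Using a real basis or adding parity labels changes costs by a constant factor.

## 3. From spherical signals to torus signals

On the sphere, separating the output degrees requires a Legendre transform for each order $m$. We now construct signals for which the degree and the order are both ordinary Fourier frequencies.

### 3.1 Irreps as polynomials

For $a\in\{0,\frac12,1,\dots\}$, let $V_a$ be the space of polynomials in $\tau$ of degree at most $2a$, with basis

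$$e_{a,m}(\tau)=\frac{\tau^{a+m}}{\sqrt{(a+m)!\,(a-m)!}},\qquad m=-a,\dots,a.$$

The operators

$$J_-=\partial_\tau,\qquad J_z=\tau\partial_\tau-a,\qquad J_+=2a\tau-\tau^2\partial_\tau\tag{1}$$

satisfy $J_ze_{a,m}=m\,e_{a,m}$ and $J_\pm e_{a,m}=\sqrt{(a\mp m)(a\pm m+1)}\,e_{a,m\pm1}$. Thus $V_a$ is the irrep of degree $a$ in its standard basis.

### 3.2 A product formula

**Definition 3.1 (Torus signal).** Given $\mathbf x^{(a)}$, put $f=\sum_m\mathbf x^{(a)}_me_{a,m}$ and

$$f_i=\frac{(2a-i)!}{i!}\,\partial_\tau^if,\qquad S[\mathbf x^{(a)}](\sigma,\tau)=\sum_{i=0}^{2a}f_i(\tau)\,\sigma^i.$$

We view this polynomial as a signal on the torus $|\sigma|=|\tau|=1$. Each of its nonzero coefficients is a constant times one entry of $\mathbf x^{(a)}$.

**Theorem 3.2.** *For every path $(a,b,c)$, the coefficient of $\sigma^{a+b-c}$ in $S[\mathbf x^{(a)}](\sigma,\tau)\,S[\mathbf y^{(b)}](-\sigma,\tau)$ is*

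$$\lambda_{abc}\sum_m(\mathbf x^{(a)}\otimes\mathbf y^{(b)})^{(c)}_m\,e_{c,m}(\tau),$$

*where*

$$\lambda_{abc}=\sqrt{\frac{(a+b+c+1)!\,(a-b+c)!\,(b-a+c)!}{(2c+1)\,(a+b-c)!}}.$$

*Proof sketch.* The coefficient is a bilinear map that commutes with $J_-$ and $J_z$. The factorials in $f_i$ make the extra terms for $J_+$ cancel. Schur's lemma then determines the map up to a scalar, which we find from one entry. Appendix C.1 gives the details. ∎

Since $\lambda_{abc}>0$, no path is lost and no further selection rules arise.

## 4. One polynomial product is enough

Let $\mathsf M(N)$ be the cost of multiplying two univariate polynomials of degree less than $N$.

**Theorem 4.1.** *All couplings of two irreps of degrees $a,b\le L$ can be computed in $O(\mathsf M(L^2))$ operations. The full CGTP can be computed in $O(L^2\,\mathsf M(L^2))$ operations.*

*Proof.* Form the coefficients of the two signals in $O(L^2)$ operations. Their product has degree at most $4L$ in each variable. Substituting $\sigma=\tau^{4L+1}$ therefore turns it into a univariate product of degree $O(L^2)$ without merging coefficients. By Theorem 3.2, each output is a constant times one coefficient. Splitting the factors into a constant number of blocks gives the cost $O(\mathsf M(L^2))$. For the full CGTP, repeat this for all $(L+1)^2$ pairs. ∎

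**Corollary 4.2.** *The full CGTP costs $O(L^4\log L)$ operations using the FFT, and $O(L^4\log^{0.997}L)$ using the convolution bound (B1) in Appendix B.*

Any better bound on $\mathsf M$ transfers in the same way. Tomar (2026) discusses further announced reductions of the logarithmic exponent, on which we do not rely.

## 5. Weighted products below $L^4$

To go below $L^4$, an algorithm must avoid listing the individual couplings.

### 5.1 Reduction to a scalar form

For an auxiliary input $\mathbf z$ of type $0\oplus\dots\oplus2L$, define

$$\Phi(w,\mathbf x,\mathbf y,\mathbf z)=\sum_{a,b,c}w_{abc}\sum_m\mathbf z^{(c)}_m(\mathbf x^{(a)}\otimes\mathbf y^{(b)})^{(c)}_m.$$

Its gradient in $\mathbf z$ is the weighted CGTP. Its other three gradients are the backward pass of that layer. For $\mathbf y=\mathbf x$ and $\mathbf z=\overline{\mathbf x}$, the gradient in $w$ is the full bispectrum of $\mathbf x$. By the Baur–Strassen theorem (B2), it suffices to compute the scalar $\Phi$ quickly.

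**Lemma 5.1.** *Let $n=2^D>4L$ and $\zeta=e^{2\pi\mathrm i/n}$. In $O(n^3\log n)$ operations one can compute arrays $W,H,F,G$ such that*

$$\Phi=\sum_{a,b,c,s,t=0}^{n-1}\zeta^{cs}\,W_{abc}\,H_{ct}\,F_{ast}\,G_{bst}.\tag{2}$$

*Proof.* Set

$$F_{ast}=\zeta^{-as}S[\mathbf x^{(a)}](\zeta^s,\zeta^t),\qquad G_{bst}=\zeta^{-bs}S[\mathbf y^{(b)}](-\zeta^s,\zeta^t),$$

$$W_{abc}=\frac{w_{abc}}{\lambda_{abc}},\qquad H_{ct}=\frac1{n^2}\sum_m\mathbf z^{(c)}_m\sqrt{(c+m)!\,(c-m)!}\;\zeta^{-t(c+m)}.$$

Entries with a degree out of range are zero, and so is $W_{abc}$ when $(a,b,c)$ is not a path. FFTs compute these arrays within the stated cost.

The product in Theorem 3.2 has degree less than $n$ in each variable. For fixed $a,b,c,m$, the sum over $s,t$ therefore extracts its coefficient of $\sigma^{a+b-c}\tau^{c+m}$. The theorem then gives (2). ∎

The kernel $\zeta^{cs}$ involves neither $a$ nor $t$, so we can mix those two indices without disturbing it. A Legendre kernel, which depends on the order, does not have this property.

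### 5.2 Two contraction orders

Identify $a$ and $t$ with strings in $\{0,1\}^D$. Between strings, $\oplus$ denotes bitwise XOR. For $d,\xi\in\{0,1\}^D$, let

$$X_{bs}(d,\xi)=\sum_t(-1)^{\xi\cdot t}F_{t\oplus d,s,t}\,G_{bst},\qquad Y_{bc}(d,\xi)=\sum_a(-1)^{\xi\cdot a}W_{abc}\,H_{c,a\oplus d}.$$

For any function $P(d,\xi)$, define

$$\Psi[P]=\frac1n\sum_{d,\xi}P(d,\xi)\sum_{b,c,s}\zeta^{cs}\,Y_{bc}(d,\xi)\,X_{bs}(d,\xi).\tag{3}$$

This pairs $F$ with $G$ and $W$ with $H$. The same quantity can be computed with a different pairing.

**Lemma 5.2.** *If $P(d,\xi)=\sum_v\beta(d,v)(-1)^{\xi\cdot v}$, then*

$$\Psi[P]=\sum_{a,t}\sum_{c,s}\zeta^{cs}A_{cs}(a,t)\,B_{cs}(a,t),\tag{4}$$

*where*

$$A_{cs}(a,t)=\sum_bW_{abc}G_{bst},\qquad B_{cs}(a,t)=\sum_d\beta(d,a\oplus t)\,H_{c,a\oplus d}\,F_{t\oplus d,s,t}.$$

*In particular, $\Phi=\Psi[(-1)^{d\cdot\xi}]$.*

*Proof.* Expand (3). The average of $(-1)^{\xi\cdot(v\oplus a\oplus t)}$ over $\xi$ is $1$ if $v=a\oplus t$ and $0$ otherwise, which gives (4). For $\beta(d,v)=\delta_{dv}$ we have $B_{cs}(a,t)=H_{ct}F_{ast}$, so (4) becomes (2). ∎

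Formula (3) has few terms when $P$ has small support. Formula (4) has few terms when $P$ has low degree in $\xi$. The function $(-1)^{d\cdot\xi}$ is a sum of one function of each kind.

**Lemma 5.3.** *For each integer $0\le R\le D$, there is a decomposition $(-1)^{d\cdot\xi}=P_0(d,\xi)+P_1(d,\xi)$ such that:*

1. *The coefficients $\beta(d,v)$ of $P_0$ vanish unless $v\subseteq d$ and $|v|\le R$.*
2. *$P_1$ vanishes outside $E=\{(d,\xi):\big|\,|\xi|-|\xi\oplus d|\,\big|>R\}$.*

*Proof.* For each $d$, at most $R+1$ integers $j$ satisfy $\big|2j-|d|\big|\le R$. Choose a polynomial $p_d$ of degree at most $R$ that equals $(-1)^j$ at these integers, and set $P_0(d,\xi)=p_d(|d\cap\xi|)$.

This has degree at most $R$ in the bits of $\xi$ and uses only positions in $d$, which proves the first claim. The second follows from $|\xi|-|\xi\oplus d|=2|d\cap\xi|-|d|$. ∎

### 5.3 The subquartic algorithm

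Let $\eta$ be the binary entropy function. Let $\omega(p,q,p')$ be the exponent for multiplying an $n^p\times n^q$ matrix by an $n^q\times n^{p'}$ matrix.

**Theorem 5.4.** *Fix a rational $0<r\le\frac13$ and put $g=(1-r)/2$. Then $\Phi$ and all its first partial derivatives can be computed in $L^{\max(\kappa_1,\kappa_2,\kappa_3)+o(1)}$ operations, where*

$$\begin{aligned}\kappa_1&=2\eta(g)+\omega(1,2r,1),\\ \kappa_2&=\eta(g)-g+\omega(2-g,1,2-g),\\ \kappa_3&=\eta(r)+r+\omega(1,1-r,2-r).\end{aligned}$$

*Proof sketch.* Apply Lemma 5.3 with $R=rD$. Evaluate $\Psi[P_1]$ by (3) and $\Psi[P_0]$ by (4). The required entries of $X,Y,A,B$ can be grouped into rectangular matrix products. The arrays $X$ and $Y$ account for $\kappa_1$, the array $A$ for $\kappa_2$, and the array $B$ for $\kappa_3$. Appendix C.2 gives the details. ∎

**Theorem 5.5.** *The weighted CGTP, its backward pass, and the full bispectrum can be computed in $O(L^{3.9})$ operations.*

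*Proof sketch.* Take $r=0.28$ and use the matrix multiplication bounds (B3). All three exponents are below $3.896$. Appendix C.3 checks the arithmetic and shows that the older bounds (B4) already give $O(L^{3.96})$. ∎

## 6. Asymptotic runtimes and expressivity

Table 1 compares ways of building bilinear maps from two inputs of type $0\oplus\dots\oplus L$ to an output of type $0\oplus\dots\oplus2L$.

**Table 1.** Exact operation counts. The first three rows are from Xie et al. (2026).

| Method | Expressivity | Runtime | Runtime / expressivity |
|---|---|---|---|
| Sparse CGTP | $\Theta(L^3)$ | $O(L^5)$ | $O(L^2)$ |
| One GTP or VSTP | $\Theta(L)$ | $O(L^2\log^2L)$ | $O(L\log^2L)$ |
| Full CGTP by VSTP | $\Theta(L^3)$ | $O(L^4\log^2L)$ | $O(L\log^2L)$ |
| Full CGTP, Corollary 4.2 with FFT | $\Theta(L^3)$ | $O(L^4\log L)$ | $O(L\log L)$ |
| Full CGTP, Corollary 4.2 with (B1) | $\Theta(L^3)$ | $O(L^4\log^{0.997}L)$ | $O(L\log^{0.997}L)$ |
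| Weighted CGTP, Theorem 5.5 | $\Theta(L^3)$ | $O(L^{3.9})$ | $O(L^{0.9})$ |

In the last row, the cost per degree of freedom is sublinear in $L$ at full expressivity.

## 7. Limitations

Our bounds count exact arithmetic operations, and we have not implemented the algorithms. Torus signals contain factorials of very different sizes, so we make no claim about floating-point stability or bit complexity. Theorem 5.5 also uses asymptotically fast matrix multiplication and will not help at the degrees used in current networks.

The exponents $0.997$ and $3.9$ rely on 2026 preprints. The bounds $O(L^4\log L)$ and $O(L^{3.96})$ use only earlier, refereed results.

We do not prove optimality for either problem. For the full CGTP, a power of $\log L$ still separates us from the output size. For the weighted CGTP, reading the weights gives a lower bound of only $\Omega(L^3)$.

## 8. Conclusion

Torus signals turn the Clebsch-Gordan decomposition of two irreps into one polynomial product, which improves the $O(L^4\log^2L)$ bound for the full CGTP. They also separate the Fourier kernel from the other indices. This lets a weighted layer be split between two contraction orders and evaluated in polynomially fewer operations than listing its couplings would take. The true exponent of the weighted CGTP remains open, as does the existence of a numerically stable subquartic algorithm.

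## Appendix A. Notation

A binary string $v$ is identified with its set of nonzero positions, and $|v|$ is its Hamming weight. A subcube of codimension $k$ is obtained by fixing $k$ bits. We write $\langle N_1,N_2,N_3\rangle$ for the product of an $N_1\times N_2$ matrix and an $N_2\times N_3$ matrix.

The entropy is $\eta(p)=-p\log_2p-(1-p)\log_2(1-p)$, so that $\binom N{pN}=2^{\eta(p)N+O(\log N)}$.

## Appendix B. Results used from the literature

**(B1)** In exact complex arithmetic, $\mathsf M(N)=O(N\log^{0.997}N)$. This follows from Corollary 4.3 of Yao & Liu (2026), which refines OpenAI (2026a).

**(B2)** If a polynomial has an arithmetic circuit of size $T$, then all its first partial derivatives together have a circuit of size $O(T)$ (Baur & Strassen, 1983).

**(B3)** Over $\mathbb C$,

$$\omega(1,k,1)\le1+k+\frac1{4k}\quad\text{for }k\ge\tfrac12,\qquad \omega(p,q,p')=p+p'\quad\text{for }q\le\frac{pp'}{p+p'}.$$

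These bounds are due to Uznański (2026), extending OpenAI (2026b). See also Amanov et al. (2026).

**(B4)** For $k=0.4,\ 0.6,\ 0.65,\ 0.8$, the exponent $\omega(1,k,1)$ is at most $2.0096,\ 2.0927,\ 2.1218,\ 2.2210$, respectively (Vassilevska Williams et al., 2024, Table 1).

**(B5)** For every path (Varshalovich et al., 1988, Chapter 8),

$$C^{c,-c}_{a,-a,b,a-c}=(-1)^{a+b-c}\sqrt{\frac{(2c+1)!\,(2a)!}{(a+b+c+1)!\,(a-b+c)!}}.$$

We also use the standard facts that $\omega(\cdot,\cdot,\cdot)$ is symmetric, positively homogeneous, subadditive, and at least the sum of any two of its arguments.

## Appendix C. Proofs

### C.1 Proof of Theorem 3.2

Let $k=a+b-c$, so that $0\le k\le\min(2a,2b)$. Let $f\in V_a$ and $h\in V_b$ represent the inputs. The coefficient in question is

$$T(f,h)=\sum_{i+j=k}(-1)^jf_ih_j.$$

The bound on $k$ ensures that every $f_i$ and $h_j$ in this sum is defined.

**Equivariance.** The Leibniz rule gives

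$$\partial^i(J_+f)=\big(2(a-i)\tau-\tau^2\partial\big)\partial^if+i(2a-i+1)\,\partial^{i-1}f.$$

Multiplying by $(2a-i)!/i!$ and setting $f_{-1}=0$, we obtain

$$(J_+f)_i=\big(2(a-i)\tau-\tau^2\partial\big)f_i+f_{i-1}.$$

The same identity holds for $h$, with $b$ in place of $a$. Hence

$$T(J_+f,h)+T(f,J_+h)=(2c\tau-\tau^2\partial)T(f,h)+\sum_{i+j=k}(-1)^j(f_{i-1}h_j+f_ih_{j-1}).$$

In the last sum, each $f_ih_j$ with $i+j=k-1$ occurs twice with opposite signs. The sum is therefore zero.

For the other two operators, $(J_-f)_i=\partial f_i$ and $(J_zf)_i=(\tau\partial+i-a)f_i$. Thus $T$ intertwines the action on $V_a\otimes V_b$ with the operators (1) for degree $c$.

**The image lies in $V_c$.** The image is finite-dimensional and stable under $J_+$. Since $J_+\tau^p=(2c-p)\tau^{p+1}$, an element of degree greater than $2c$ would generate elements of unbounded degree. So there is no such element.

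**The constant.** The irrep $V_c$ occurs once in $V_a\otimes V_b$. By Schur's lemma, $T$ is a scalar $\lambda$ times the Clebsch-Gordan coupling.

Take $f=e_{a,-a}=1/\sqrt{(2a)!}$ and $h=e_{b,a-c}=\tau^k/\sqrt{k!\,(2b-k)!}$. Only the term $i=0$ survives, so

$$(-1)^k\sqrt{\frac{(2a)!\,(2b-k)!}{k!}}=T(f,h)=\lambda\,\frac{C^{c,-c}_{a,-a,b,a-c}}{\sqrt{(2c)!}}.$$

Substituting (B5) and $2b-k=b-a+c$ gives $\lambda=\lambda_{abc}$. ∎

### C.2 Proof of Theorem 5.4

#### C.2.1 A covering lemma

**Lemma C.1.** *If $k+\ell\le N$, a Hamming ball of radius $\ell$ in $\{0,1\}^N$ is covered by $\big\lceil N\binom Nk/\binom{N-\ell}k\big\rceil$ subcubes of codimension $k$ through its center.*

*Proof.* Fix a uniformly random set of $k$ bits to their values at the center. A given point of the ball lies in this subcube with probability at least $p=\binom{N-\ell}k/\binom Nk$. After $\lceil N/p\rceil$ independent choices, the probability that some point is uncovered is at most $2^Ne^{-N}<1$. ∎

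Now choose the least $D$ such that $n=2^D>4L$ and both $R=rD$ and $gD$ are integers. Then $n=O(L)$ and $D-R=2gD$. Lemmas 5.1–5.3 give

$$\Phi=\Psi[P_1]+\Psi[P_0].$$

The functions $P_1$ and $\beta$, and the covers chosen below, are independent of the inputs. They form part of the circuit.

#### C.2.2 The part with small support

**Covering $E$.** Let $\xi^*$ be the bitwise complement of $\xi\oplus d$. The map $(d,\xi)\mapsto(\xi,\xi^*)$ is a bijection that acts separately at each position, and

$$|\xi|+|\xi^*|-D=|\xi|-|\xi\oplus d|.$$

In these coordinates, $E$ lies in the two balls of radius $D-R$ around the constant strings of $\{0,1\}^{2D}$. By Lemma C.1, it is covered by

$$O(D)\,\frac{\binom{2D}{2R}}{\binom{D+R}{2R}}=O(D)\,\frac{\binom{2D}{D-R}}{\binom{2D-2R}{D-R}}=n^{2\eta(g)-2+2r+o(1)}\tag{5}$$

subcubes of codimension $2R$. Assign each point of $E$ to one subcube containing it.

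**The shape of one subcube.** Fix such a subcube $Q$. In the original coordinates, $Q=\prod_{j=1}^DQ_j$, where $Q_j$ is a set of $1$, $2$ or $4$ pairs $(d_j,\xi_j)$.

Let $J=\{j:|Q_j|<4\}$, let $\bar J$ be its complement, and put $Q_J=\prod_{j\in J}Q_j$. Let $\theta D$ be the number of positions with $|Q_j|=1$. Then $0\le\theta\le r$, and

$$2^{|J|}=n^{2r-\theta},\qquad |Q_J|=n^{2r-2\theta},\qquad 2^{|\bar J|}=n^{1-2r+\theta}.$$

**Summing over the positions in $J$.** Write each string as a pair consisting of its parts on $J$ and on $\bar J$. For $q=(d_J,\xi_J)\in Q_J$ and $a',t'\in\{0,1\}^{\bar J}$, compute

$$X'_{bs}(q,a',t')=\sum_{u\in\{0,1\}^J}\Big[(-1)^{\xi_J\cdot u}F_{(u\oplus d_J,a'),\,s,\,(u,t')}\Big]\,G_{b,s,(u,t')},$$

$$Y'_{bc}(q,a',t')=\sum_{u\in\{0,1\}^J}\Big[(-1)^{\xi_J\cdot u}H_{c,\,(u\oplus d_J,t')}\Big]\,W_{(u,a'),b,c}.$$

For fixed $(s,t')$, the first is a matrix product with rows $(q,a')$, inner index $u$, and columns $b$. For fixed $(c,a')$, the second is a matrix product with rows $(q,t')$, inner index $u$, and columns $b$. In all there are $2n^{2-2r+\theta}$ products of shape $\langle n^{1-\theta},n^{2r-\theta},n\rangle$.

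Split the columns of each product into $n^\theta$ groups, and put $N=n^{1-\theta}$. Since $2r-\theta\le2r(1-\theta)$, each piece has outer dimensions $N$ and inner dimension at most $N^{2r}$. The total cost has exponent at most

$$2-2r+2\theta+(1-\theta)\,\omega(1,2r,1)\ \le\ 2-2r+\omega(1,2r,1),\tag{6}$$

where we used $\omega(1,2r,1)\ge2$.

**Summing over the other positions.** For $(d,\xi)\in Q$,

$$X_{bs}(d,\xi)=\sum_{t'}(-1)^{\xi_{\bar J}\cdot t'}X'_{bs}(q,\,t'\oplus d_{\bar J},\,t'),$$

$$Y_{bc}(d,\xi)=\sum_{a'}(-1)^{\xi_{\bar J}\cdot a'}Y'_{bc}(q,\,a',\,a'\oplus d_{\bar J}).$$

These are Walsh–Hadamard transforms on arrays of total size $O(n^2|Q|)=O(n^{4-2r})$. Next, for each $(d,\xi,b)$, one FFT gives $\sum_s\zeta^{cs}X_{bs}(d,\xi)$ for all $c$. We then add the terms of (3) for the points assigned to $Q$. These steps cost $O(n^{4-2r}\log n)$, which is within the exponent (6).

Multiplying by the number of subcubes in (5), we obtain $\Psi[P_1]$ in $n^{\kappa_1+o(1)}$ operations.

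#### C.2.3 The part with low degree

We evaluate $\Psi[P_0]$ by (4). By Lemma 5.3, only pairs with $|a\oplus t|\le R$ contribute.

**Computing $A$.** Apply Lemma C.1 to the ball of radius $R$ around zero in $\{0,1\}^D$, with codimension $gD$. It gives

$$O(D)\binom D{gD}\Big/\binom{2gD}{gD}=n^{\eta(g)-2g+o(1)}$$

sets $U$ of $gD$ positions, such that every contributing pair $(a,t)$ agrees on some $U$.

Fix $U$ and one of the $n^g$ common values $a_U=t_U$. The corresponding entries $A_{cs}(a,t)=\sum_bW_{abc}G_{bst}$ form a matrix product with rows $(a_{\bar U},c)$, inner index $b$, and columns $(t_{\bar U},s)$. Its shape is $\langle n^{2-g},n,n^{2-g}\rangle$. All required entries of $A$ therefore cost $n^{\kappa_2+o(1)}$.

**Computing $B$.** Fix $v=a\oplus t$ of weight $R-j$, where $0\le j\le R$. Substituting $u=a\oplus d$ gives

$$B_{cs}(a,a\oplus v)=\sum_uH_{cu}\Big[\beta(a\oplus u,v)\,F_{u\oplus v,\,s,\,a\oplus v}\Big].$$

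The bracket vanishes unless $u$ differs from $a$ at every position of $v$. Fix one of the $2^{R-j}$ values of $a$ on $v$, which also fixes $u$ on $v$.

What remains is a matrix product with rows $c$, inner index $u_{\bar v}$, and columns $(a_{\bar v},s)$. Its shape is $\langle n,2^jn^{1-r},2^jn^{2-r}\rangle$, and each entry of its right factor takes one multiplication to form. It splits into $4^j$ products of shape $\langle n,n^{1-r},n^{2-r}\rangle$.

For $1\le i\le R\le D/3$ we have $\binom D{i-1}\le\frac12\binom Di$. The total number of these products is therefore

$$\sum_{j=0}^R\binom D{R-j}2^{R-j}4^j\le(R+1)\,2^R\binom DR=n^{\eta(r)+r+o(1)}.$$

All required entries of $B$ thus cost $n^{\kappa_3+o(1)}$.

**The final sum.** The sum (4) has $n^{3+\eta(r)+o(1)}$ contributing terms. Since $\omega(1,1-r,2-r)\ge3-r$, this is at most $n^{\kappa_3+o(1)}$. The cost of Lemma 5.1 is smaller still.

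We have computed $\Phi$ within the claimed bound, and (B2) supplies all its first partial derivatives. ∎

### C.3 Proof of Theorem 5.5

Take $r=0.28$, so $g=0.36$. Then $\eta(r)<0.8555$ and $\eta(g)<0.9427$. By (B3) and homogeneity,

$$\omega(1,0.56,1)\le1.56+\frac1{2.24}<2.0065,\qquad\omega(1.64,1,1.64)\le2.64+\frac{1.64^2}4=3.3124.$$

For the third shape, write

$$(1,\,0.72,\,1.72)=0.28\,(1,1,2)+(0.72,\,0.44,\,1.16).$$

By (B3) and symmetry, $\omega(1,1,2)\le3.125$. Since $0.44<0.72\cdot1.16/1.88$, (B3) also gives $\omega(0.72,0.44,1.16)=1.88$. Subadditivity yields $\omega(1,0.72,1.72)\le2.755$. Hence

$$\kappa_1<3.8919,\qquad\kappa_2<3.8951,\qquad\kappa_3<3.8905.$$

Theorem 5.4 gives the bound $O(L^{3.9})$ for all derivatives of $\Phi$. By Section 5.1, these include the weighted CGTP, its backward pass, and the bispectrum. ∎

**The bound from (B4) alone.** Take $r=0.2$, so $g=0.4$, $\eta(r)<0.722$ and $\eta(g)<0.971$. Homogeneity and subadditivity give

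$$\begin{aligned}\kappa_1&<1.942+2.0096<3.952,\\ \kappa_2&<0.571+0.8\,(2.0927+2.1218)<3.943,\\ \kappa_3&<0.922+0.8+2.2210=3.943.\end{aligned}$$

Thus $O(L^{3.96})$ holds without (B3).
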